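\documentclass[11pt,leqno,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Rc}{R_{\mathrm{cmp}}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Having It Both Ways\\ in the Secretary Problem with a Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the secretary problem with a sample, due to Kaplan, Naori and Raz, $h$ random members of an adversarial pool are shown in advance and the other $n$ arrive online. When $n$ and $h/n$ are large, the best competitive ratio is $1/2$ in adversarial order and $\kappa\approx0.745$ in random order. We ask how much of $\kappa$ an algorithm must give up in order to be $a$-competitive in adversarial order as well.

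We show that as $n\to\infty$ the loss is $\Theta(a^{9/5})$ for $a\in[0,1/2]$. For algorithms that only compare candidates it is $\Theta(a^{3/2})$. Thus numerical values help in the two models together, although in this limit they help in neither model alone. The impossibility results hold for every sample size, and the matching algorithms need $h/n$ to be a large enough constant. We also show that the known bound of $1$ on the sum of the two ratios is asymptotically attained down to $a=0.35<1/e$, but not down to $a=1-\kappa$.
\end{abstract}

\section{Introduction}
An online player who has data from the past may still not know whether her input will arrive in a benign order. She would like one algorithm that is nearly optimal when the order is random and keeps a guarantee when it is not.

Kaplan, Naori and Raz~\cite{KNR} raised this question for the secretary problem with a sample. An adversary fixes $n+h$ candidates with non-negative values. A uniformly random set of $h$ of them is shown to the player, and she must choose one of the other $n$ online. Her benchmark is the expected value of the best online candidate. In the AOS model the adversary orders the online candidates, knowing the sample but not the player's coins. In the ROS model their order is uniformly random.

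Write $a$ for the competitive ratio of an algorithm in the AOS model and $r$ for its ratio in the ROS model. Three bounds are proved in~\cite{KNR} for large $n$:
\[
a\le 1/2,\qquad r\le\kappa\approx0.745,\qquad a+r\le1 .
\]
Here $\kappa$ is the Hill--Kertz constant. The same paper attains $(a,r)=(1/2,1/2)$ with $h\ge n$, and $(1/e,1-1/e)$ with $h\ge n(n-1)$. Later work showed that $r$ alone can approach $\kappa$ as the sample grows~\cite{RWW,CCES}. These results leave a wide range of possibilities. They allow an algorithm with $r=\kappa$ and $a=1-\kappa\approx0.255$. They also allow that every increase in $a$ costs a proportional decrease in $r$, as happens when we toss a coin between two algorithms.

We show that neither is the case. Let $R(a)$ be the best random-order ratio compatible with adversarial ratio $a$, as $n\to\infty$ and with no limit on the sample size. Let $\Rc(a)$ be the same quantity for comparison-based algorithms, a class that contains all the algorithms of~\cite{KNR}. Our main result (Corollary~\ref{cor:main}) is that, uniformly for $a\in[0,1/2]$,
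\[
\kappa-R(a)=\Theta\big(a^{9/5}\big)\qquad\text{and}\qquad \kappa-\Rc(a)=\Theta\big(a^{3/2}\big).
\]
In other words, the best adversarial ratio of an algorithm within $\varepsilon$ of $\kappa$ is $\Theta(\varepsilon^{5/9})$, and it is $\Theta(\varepsilon^{2/3})$ with comparisons only. The upper bounds on the ratios hold for every $h$. The algorithms approach their guarantees as $n$ and $h/n$ grow, so a sample of linear size suffices for any fixed accuracy. We do not determine the constant factors. Table~\ref{tab} gives an overview.

\begin{table}[ht]
\centering
\caption{The trade-off for large $n$ and a large sample.}\label{tab}
\smallskip
\begin{tabular}{l|l|l|l}
 & Previously & This paper & Theorems\\ \hline
$\kappa-R(a)$ for small $a$ & between $0$ and $O(a)$ & $\Theta(a^{9/5})$ & \ref{thm:val-alg}, \ref{thm:val-ub}\\
$\kappa-\Rc(a)$ for small $a$ & between $0$ and $O(a)$ & $\Theta(a^{3/2})$ & \ref{thm:cmp-alg}, \ref{thm:cmp-ub}\\
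least $a$ with $R(a)=1-a$ & in $[1-\kappa,\,1/e]$ & in $(1-\kappa,\,0.35)$ & \ref{thm:val-ub}, \ref{thm:line}
\end{tabular}
\end{table}

In particular, asymptotic optimality in random order forces the adversarial ratio to vanish. Also, $\Rc(a)<R(a)$ for all small $a>0$, even though the two functions agree at $a=0$ and at $a=1/2$.

The exponents have a short explanation. The optimal random-order rule starts out very selective and ends up accepting almost anything. An adversary can therefore show the best candidate \emph{early}, when it will be rejected. It can also hold that candidate back until a poor \emph{bait} has been accepted near the end. With comparisons, a defense against either attack that works on a $\delta$ fraction of the inputs costs about $\delta^3$ in random order. Both defenses must work on the same input, so the guarantee is $\delta^2$.

An algorithm that sees values can do better, because a bait is also worth something. With a small probability $z$ it behaves cautiously. It then refuses baits worth less than a $z$ fraction of a good candidate, and accepts at all times a top class of candidates that appears with probability about $g$. This costs about $z(z^2+g^3)$ and guarantees about $gz$. The best choice is $g=z^{2/3}$. Most of our work goes into proving that no algorithm improves on these two constructions.

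\subsection{Further Related Work}
The constant $\kappa$ comes from the i.i.d.\ prophet inequality. The upper bound is due to Hill and Kertz~\cite{HK,Kertz} and the matching algorithm to Correa et al.~\cite{CFHOV}. We use the Poisson form of this problem~\cite{Allaart,Singla}, and a hard instance that appears in another parametrization in Liu et al.~\cite{LPPSS}. Running the optimal rule on quantiles estimated from $O(n)$ samples is the approach of Rubinstein, Wang and Weinberg~\cite{RWW}. For independently sampled candidates, Correa et al.~\cite{CCES} found the optimal comparison-based algorithms in random order, and~\cite{CCFOT} treats the best-choice objective in each order separately. For recent work on orders chosen after the values are realized, see~\cite{ABHM}.

Two other trade-offs are close to ours in spirit. Mirrokni, Oveis Gharan and Zadimoghaddam~\cite{MOZ} showed that in budgeted allocation, a ratio of $1-\varepsilon$ in random order limits the adversarial ratio to $O(\sqrt\varepsilon)$. Kehne and Kesselheim~\cite{KK} study i.i.d.\ arrivals from a distribution that may be misspecified. They too exploit the fact that deviations from the optimal rule are costly on the Hill--Kertz instance, and they give reductions between Poisson and discrete arrivals. Their adversary changes the distribution, whereas ours changes the order.

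Comparisons are known to suffice when the objective itself is ordinal~\cite{MSM,GST}. Here the objective is the expected value, so those results do not apply.

\subsection{Organization of the paper}
Section~\ref{sec:long} defines the problem and relates it to a Poisson model. Sections~\ref{sec:cmp} and~\ref{sec:val} treat comparison-based and general algorithms. Each gives an algorithm and then a matching upper bound. Section~\ref{sec:line} concerns the line $a+r=1$. Two routine reductions are proved in Appendix~\ref{apx}.

\section{Long History}\label{sec:long}
We use the games $h$-AO-SP and $h$-RO-SP of~\cite{KNR}. Let $N=n+h$.
\begin{enumerate}
\item The adversary fixes candidates with values $\alpha_1\ge\dots\ge\alpha_N\ge0$. Ties are broken consistently.
\item The player receives $n$ and a uniformly random set $H$ of $h$ candidates, the \emph{history}. The others form the online set $O$.
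\item The members of $O$ arrive one at a time. In the $h$-AO-SP the adversary chooses their order as a function of $H$, without seeing the player's coins. In the $h$-RO-SP the order is uniformly random.
\item The player may accept one candidate, at the moment it arrives.
\end{enumerate}
An algorithm is $c$-competitive if $\E[\ALG]\ge c\,\E[\OPT]$ against every adversary, where $\OPT$ is the largest value in $O$. It is \emph{comparison-based} if it uses the candidates seen so far, including $H$, only through their relative order.

A pair $(a,r)$ is \emph{attainable} if for every $\eta>0$ and infinitely many $n$ there are an $h$ and an algorithm that is $(a-\eta)$-competitive for the $h$-AO-SP and $(r-\eta)$-competitive for the $h$-RO-SP. We let $R(a)$ be the largest $r$ for which $(a,r)$ is attainable, and define $\Rc(a)$ likewise for comparison-based algorithms.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if this holds in both directions. A parameter is \emph{small} if it is below a suitable absolute constant. We put $\bar x=\min\{x,1\}$.

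\subsection{The Poisson Model}
The \emph{quantile} of $\alpha_i$ is $in/N$, so smaller quantiles are better. The \emph{profile} of an instance is the non-increasing function $v(x)=\alpha_{\lceil xN/n\rceil}$, with $v(x)=0$ for $x>n$. Let
\[
\opt(v)=\int_0^\infty v(x)e^{-x}\,dx .
\]
In the Poisson model, the quantiles form a Poisson process $S$ of rate one on an interval $[0,M]$. Each quantile $x$ gets an independent uniform time $t\in[0,1]$. A \emph{rule} sees the points $(x,t)$ in order of time and may accept one on arrival. It may use private coins, and it may quit at any time. We write $X$ for the accepted quantile, with $X=\infty$ and $v(X)=0$ if there is none. We write $\tau$ for the stopping time, with $\tau=1$ if the rule never stops. By decomposing $v$ into level sets,
\begin{equation}\label{eq:levels}
\Pr[X\le s]\ge r(1-e^{-s})\ \text{ for all } s\quad\Longrightarrow\quad \E[v(X)]\ge r\,\opt(v).
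\end{equation}

To run a rule on a finite instance, we represent the candidate of round $\ell$ by the point $(\hat x,\ell/n)$, where $\hat x$ is $n/h$ times the number of better candidates in $H$. Candidates with $\hat x>M$ are skipped. Note that $\hat x$ does not depend on the arrival order.

A \emph{selection} is any map, online or not, that picks at most one point from a finite set of points. We call it \emph{simple} if it depends only on the order of the points in each coordinate and on their positions relative to finitely many boundaries. A boundary is either the graph of a Lipschitz function of $x$, or a vertical line $x=s$ with $s$ bounded away from $0$. On a finite instance, two candidates are compared by their true order, and a vertical line may be tested with either the true or the estimated quantile.

\begin{lemma}\label{lem:down}
As $n$ and $h/n$ tend to infinity, $\opt(v)\le\E[\OPT]\le(1+o(1))\opt(v)$. A simple selection applied to the instance in random order picks expected value at least $\E[v(X)]-o(1)\opt(v)$, where $X$ is its choice in the Poisson model. The error terms are uniform over instances and over the positions of the vertical lines.
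\end{lemma}
The proof is in Appendix~\ref{apx:down}. We also use this lemma in adversarial order. There we apply it to a selection that ignores the times and whose value the algorithm secures in every order.

\subsection{The Kertz Rule and the Cost of Leaving It}
Let $\psi(x)=1+x+(\beta-1)e^x$, where $\beta\approx1.3415$ is determined by $\int_0^\infty dx/\psi(x)=1$. Then $\kappa=1/\beta$. Define
\[
T(x)=\int_0^x\frac{dy}{\psi(y)},\qquad \theta=T^{-1},\qquad w(x)=\int_x^\infty\frac{e^y\,dy}{\psi(y)^2},\qquad V(t)=w(\theta(t)),
\]
with $V(1)=0$. Since $\psi(x)\asymp e^x$ and $\psi\ge1$,
\begin{equation}\label{eq:sizes}
1-T(x)\asymp w(x)\asymp -w'(x)\asymp e^{-x},\qquad T(x)\asymp\bar x,\qquad T(x)\le x .
\end{equation}
The \emph{Kertz rule} accepts the first point with $t\ge T(x)$. For $M=\infty$, it is still running at time $t$ with probability $G(t)=\exp(-\int_0^t\theta)$. We have $G(T(x))=\kappa e^{-x}\psi(x)$, because both sides equal $1$ at $x=0$ and have logarithmic derivative $-x/\psi(x)$. Hence
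\begin{equation}\label{eq:G}
G\ge1-\kappa,\qquad \int_{T(x)}^1G(t)\,dt=\kappa e^{-x}.
\end{equation}

Now take any rule. Its decision on a point $(x,t)$ is a \emph{mistake} if it accepts although $t<T(x)$, or rejects although $t\ge T(x)$. The mistake costs $|w(x)-V(t)|$. Let $\rho$ be the total cost of the mistakes in a run. The next lemma is the usual accounting of losses against a dynamic program (compare~\cite{VB}).

\begin{lemma}\label{lem:regret}
With uniform times, every rule satisfies
\[
\E[\rho]\le\kappa\big(\kappa+\opt(w)\big)-\E[w(X)]-\kappa\,\E[\tau].
\]
\end{lemma}
\begin{proof}
We use two identities. The first is
\[
-V'(t)=\kappa+\int_0^\infty\big(w(y)-V(t)\big)^+dy .
\]
At $t=T(x)$ the left side is $e^x/\psi(x)$. Both sides equal $\kappa$ at $x=0$ and have derivative $xe^x/\psi(x)^2$ in $x$. The second is $V(0)=\kappa(\kappa+\opt(w))$, which follows from
\[
w(0)-\kappa\,\opt(w)=\int_0^\infty\frac{e^y}{\psi(y)^2}\big(1-\kappa(1-e^{-y})\big)\,dy=\kappa\int_0^\infty\frac{\psi'(y)}{\psi(y)^2}\,dy=\kappa^2 .
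\]
Sum $(w(x)-V(t))^+$ over the points with $t\le\tau$. A rejected point contributes its cost. An accepted point contributes its cost plus $w(X)-V(\tau)$. So the sum is always at least $\rho+w(X)-V(\tau)$. By optional stopping and the first identity, its expectation is at most $\E[V(0)-V(\tau)-\kappa\tau]$.
\end{proof}

An \emph{attack} is a random assignment of distinct times to the members of $S$. It may depend on $S$, but not on the coins of the rule.

\begin{lemma}\label{lem:up}
Fix a small $\delta>0$, let $M=3\ln(1/\delta)$, and fix an attack. The following holds for all large enough $n$ and all $h$. If an algorithm is $a$-competitive for the $h$-AO-SP and $(\kappa-\delta^3)$-competitive for the $h$-RO-SP, then there is a rule such that
\begin{enumerate}
\item[(i)] $\E[\rho]\lesssim\delta^3$ with uniform times;
\item[(ii)] $a\lesssim\E[w(X)]+\delta^3$ under the attack;
\item[(iii)] $a\lesssim\Pr[X\le1]+\delta^3$ under the attack, if the algorithm is comparison-based.
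\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{apx:up}.

Our two attacks share some notation. Let
\[
S_0=S\cap[0,1],\qquad S_1=S\cap(1,M],\qquad \varphi(x)=T(x/2),\qquad \Phi(A)=\prod_{x\in A}\varphi(x).
\]
A point $(x,t)$ is \emph{early} if $t\le\varphi(x)$. By~\eqref{eq:sizes}, $\varphi(x)\asymp\bar x$, $\varphi(x)\le x/2$ and $1-\varphi(x)\lesssim e^{-x/2}$. Moreover,
\begin{align}
&\text{accepting an early point $x$ costs at least } w(x/2)-w(x)\gtrsim\bar x\,w(x),\label{eq:early}\\
&\text{rejecting $x\le y$ at a time $t\ge T(y+1)$ costs at least } w(y)-w(y+1)\gtrsim e^{-y}.\label{eq:late}
\end{align}
The Poisson identity $\E[\prod_{x\in S}k(x)]=\exp\int(k-1)$ shows that, uniformly in $M$,
\begin{equation}\label{eq:moments}
\E\big[4^{|S_0|}\Phi(S_0)^{-9/10}\big]\lesssim1,\qquad \E\big[\Phi(S_1)^{-80}\big]\lesssim1 .
\end{equation}

\section{Comparisons Only}\label{sec:cmp}
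\subsection{An Algorithm}
We change the Kertz rule at both ends. At the start we replace its threshold by an average. At the end we refuse very poor candidates unless a reasonable one has already gone by. We compensate for this refusal by accepting slightly earlier.

Let $0<\delta\le g$ be small, $L=\ln(1/\delta)$ and $M=3L$. Choose $t_0>0$ with $\int_0^{t_0}\theta=gt_0$, so that $t_0\asymp g$. For absolute constants $A_1,A_2$ fixed below, let
\[
T^*(x)=\begin{cases}
0 & x\le g,\\
\max\{T(x),t_0\} & g<x\le1,\\
T(x)-A_2\delta^3 & 1<x\le L,\\
T(x)-A_1\delta e^{-x} & x>L.
\end{cases}
\]

\begin{algorithm}[ht]
\caption{The rule $K(g,\delta)$}\label{alg:cmp}
start in the state \emph{locked}\;
\For{each arriving point $(x,t)$ with $x\le M$}{
  \lIf{$t\ge T^*(x)$, and $x\le L$ or the state is unlocked}{accept and stop}
  \lIf{$x\le L$}{change the state to \emph{unlocked}}
}
\end{algorithm}

\begin{lemma}\label{lem:K}
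With uniform times, $K(g,\delta)$ satisfies $\Pr[X\le s]\ge(\kappa-Cg^3)(1-e^{-s})$ for all $s$. Moreover, $\Pr[b<X<\infty]\lesssim e^{-b}$ for $b\ge0.4$, and $\E[(1-\tau)\one\{b<X<\infty\}]\gtrsim e^{-2b}$ for $0.4\le b\le L$.
\end{lemma}
\begin{proof}
First consider the rule with $T^*=T$ on $[0,1]$ and with $M=\infty$. Put $d=T-T^*\ge0$. Once $A_1,A_2$ are fixed and $\delta$ is small, $d\le1-T$. So $1-T^*(x)\lesssim e^{-x}$, with a constant that does not depend on $A_1,A_2$.

The rule is running at time $t$ with probability at least $G(t)-J(t)$, where $J(t)=\int d(y)\one\{T^*(y)<t\}\,dy$ bounds the extra acceptance area before time $t$. We have
\[
\int_{T^*(x)}^1J(t)\,dt\lesssim\int_0^\infty d(y)e^{-\max\{x,y\}}dy\lesssim A_2\delta^3(1+\min\{x,L\})e^{-x}+A_1\delta^2e^{-\max\{x,L\}} .
\]
If $x>L$ and $t\ge T^*(x)$, then $t\ge1-C\delta$, and the rule is locked with probability at most $e^{-Lt}\le2\delta$. By~\eqref{eq:G}, the density $f$ of $X$ therefore satisfies
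\begin{align*}
f(x)-\kappa e^{-x}\ge{}&(1-\kappa)d(x)-CA_2\delta^3(1+\min\{x,L\})e^{-x}\\
&-CA_1\delta^2e^{-\max\{x,L\}}-C\delta e^{-x}\one\{x>L\}.
\end{align*}
For this $C$, take $A_1=(C+1)/(1-\kappa)$ and $A_2=CA_1/(1-\kappa)$. For small $\delta$, the right side is non-negative when $x>L$, and it is at least $-C'\delta^3(1+x)e^{-x}$ when $x\le L$. Integrating gives $\Pr[X\le s]\ge\kappa(1-e^{-s})-C\delta^3\bar s$.

Now restore the definition of $T^*$ on $[0,1]$. This replaces the threshold $\theta(t)$ by $g$ before time $t_0$ and changes nothing afterwards. The acceptance area before $t_0$ is $gt_0$ in both cases. So the distribution of the state at time $t_0$ (stopped, locked or unlocked) is unchanged. The probability of accepting a quantile at most $s$ before $t_0$ was at most $\min\{st_0,1-e^{-gt_0}\}$, and it is now $\min\{1,s/g\}(1-e^{-gt_0})$. There is no loss for $s\ge g$, and the loss for $s<g$ is at most $sgt_0^2\lesssim g^3s$.

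Finally, restoring the cutoff $M$ can decrease $\Pr[X\le s]$ only for $s>M$, and by at most $\int_M^\infty(1-T^*)\lesssim\delta^3$. This proves the first claim.

The second claim follows from $\Pr[b<X<\infty]\le\int_b^\infty(1-T^*)$. For the third, the estimates above show that a point $(x,t)$ with $0.4\le x\le M$ and $t\ge T(x)$ is accepted with probability at least $1-\kappa-J(1)-2\delta\ge1/5$. Integrate $1-t$ over such points with $b<x\le b+1$.
\end{proof}

\begin{theorem}\label{thm:cmp-alg}
Fix a small $\delta$. As $n$ and $h/n$ tend to infinity, the comparison-based algorithm $K(\delta,\delta)$ is $(\delta^2-o(1))$-competitive for the $h$-AO-SP and $(\kappa-C\delta^3-o(1))$-competitive for the $h$-RO-SP.
\end{theorem}
\begin{proof}
The random-order ratio follows from Lemma~\ref{lem:K}, \eqref{eq:levels} and Lemma~\ref{lem:down}.

Suppose that there is exactly one point in $[0,L]$ and that it lies in $[0,\delta]$. In every order, the rule stays locked until this point arrives, and then accepts it. The selection that picks such a point has expected value
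\begin{equation}\label{eq:sparse}
e^{-L}\int_0^\delta v=\delta\int_0^\delta v\ge\delta^2\opt(v).
\end{equation}
The inequality holds on each level set of $v$, since $\min\{s,\delta\}\ge\delta(1-e^{-s})$. Now apply Lemma~\ref{lem:down}.
\end{proof}

\subsection{A Matching Upper Bound}
The adversary must decide, for each input, whether to show the good candidates early or to hide them behind a bait. It uses the following statistic, which is small when an early arrival of $S_0$ would be conspicuous or cheap to accept:
\[
W=\min_{x\in S_0}\big(x\,\Phi(S_0)\big)^{1/(2-\varphi(x))},\qquad W=1\text{ if }S_0=\emptyset .
\]

\begin{lemma}\label{lem:W}
$\Pr[W\le y]\lesssim y$ for all $y>0$.
\end{lemma}
\begin{proof}
Assume $y<1$. We bound the expected number of points of $S_0$ that witness $W\le y$. By the Mecke formula, Markov's inequality with exponent $3/4$, and~\eqref{eq:moments},
\[
\Pr[W\le y]\le\int_0^1\Pr\big[x\varphi(x)\Phi(S_0)\le y^{2-\varphi(x)}\big]dx\lesssim y+\int_y^1\Big(\frac{y^{2-x/2}}{x^2}\Big)^{3/4}dx .
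\]
The convex function $x\mapsto y^{-x}$ is at most $ex/y$ at both ends of $[y,1]$, and hence on all of it. So the last integrand is $\lesssim(y/x)^{9/8}$, and its integral is $\lesssim y$.
\end{proof}

\begin{theorem}\label{thm:cmp-ub}
For every small $\delta$, all large enough $n$ and all $h$, a comparison-based algorithm that is $(\kappa-\delta^3)$-competitive for the $h$-RO-SP is at most $C\delta^2$-competitive for the $h$-AO-SP.
\end{theorem}
\begin{proof}
Let $M=3\ln(1/\delta)$. Let $b=\min S_1$, with $b=M$ if $S_1=\emptyset$, and put $\sigma=e^{-b}$. Then $\Pr[\sigma\le y]\le ey$, and $\sigma$ is independent of $W$. The attack has two cases.
\begin{itemize}
\item If $W\ge\sigma$, each $x\in S_0$ gets a uniform time in $[0,\varphi(x)]$, and the members of $S_1$ get uniform times in $[0,1]$.
\item If $W<\sigma$, the bait $b$ gets a uniform time in $[T(b+1),1]$, and the rest of $S_1$ get uniform times in $[0,1]$. The members of $S_0$ get uniform times after the bait. (If $S_1=\emptyset$, use arbitrary times.)
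\end{itemize}
All draws are independent. Take the rule given by Lemma~\ref{lem:up}. It suffices to show that $\Pr[X\le1]\lesssim\delta^2$ under the attack. The event $\max\{W,\sigma\}\le\delta$ has probability $\lesssim\delta^2$. Two cases remain. In both, $\E[\rho]$ refers to uniform times.

\emph{Case 1: $W<\sigma$ and $\sigma>\delta$.} Let $\omega$ consist of the members of $S_1$, timed as in the second case of the attack. To get $X\le1$, the rule must reach the bait and reject it. This event depends only on $\omega$ and the coins. By~\eqref{eq:late}, it implies that the run on $\omega$ alone has cost $\rho(\omega)\gtrsim\delta$. Given $\omega$, the probability of $W<\sigma$ is $\lesssim\sigma$. The density of $\omega$ with respect to the uniformly timed process is at most $e/(1-T(b+1))\lesssim1/\sigma$. The factors $\sigma$ and $1/\sigma$ cancel, so this case contributes $\lesssim\E[\rho]/\delta\lesssim\delta^2$.

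\emph{Case 2: $W\ge\sigma$ and $W>\delta$.} Changing measure to uniform times, this case contributes at most
\[
\E\Big[\frac{\one\{W>\delta\}}{\Phi(S_0)}\sum_{x\in S_0}\one\{x\text{ is early and accepted}\}\,\one\{\sigma\le W\}\Big].
\]
Fix a term whose point arrives at time $t\le\varphi(x)$. Condition on the timed set $S_0$, the coins, and all arrivals before $t$. This determines everything in the term except $\one\{\sigma\le W\}$. That event requires that no quantile in $(1,\ln(1/W))$ arrive after time $t$. So it has conditional probability at most $eW^{1-t}\le eW^{1-\varphi(x)}$. By the definition of $W$,
\[
\frac{W^{1-\varphi(x)}}{\Phi(S_0)}\le\frac xW\le\frac x\delta .
\]
By~\eqref{eq:early}, accepting $x$ costs $\gtrsim x$. So this case also contributes $\lesssim\E[\rho]/\delta\lesssim\delta^2$.
\end{proof}

\section{Using the Values}\label{sec:val}
\subsection{An Algorithm}
Fix a small $z$ and let $g=z^{2/3}$. Algorithm~\ref{alg:val} spends part of the history on finding the value $u$ of a good candidate. If $u$ is negligible, a single threshold already beats $\kappa$. Otherwise the algorithm occasionally vetoes candidates worth less than $zu$.

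\begin{algorithm}[ht]
\caption{An algorithm with a veto}\label{alg:val}
remove a uniformly random set $H_1$ of $\lfloor N/2\rfloor$ candidates from $H$\;
$\hat v(x)\leftarrow$ the $\lceil x|H_1|/n\rceil$-th best candidate of $H_1$;\quad $u\leftarrow\hat v(1/2)$;\quad $U\leftarrow\int_{z/2}^1\hat v$\;
\eIf{$U\ge400u$}{
  accept the first candidate better than $u$\;
}{
  estimate quantiles from $H\setminus H_1$\;
  with probability $1-z$, run $K(z,z)$\;
  otherwise run $K(g,z)$ with a \emph{veto}: if it is about to accept a value below $zu$, reject instead, and accept the next candidate better than $u$\;
}
\end{algorithm}

\begin{theorem}\label{thm:val-alg}
Fix a small $z$. As $n$ and $h/n$ tend to infinity, Algorithm~\ref{alg:val} is $(cz^{5/3}-o(1))$-competitive for the $h$-AO-SP and $(\kappa-Cz^3-o(1))$-competitive for the $h$-RO-SP.
\end{theorem}
\begin{proof}
Given $H_1$, the other candidates form an instance with the uniformly random history $H\setminus H_1$. Let $v$ be its profile, and let $v_0$ be the original profile. Call $H_1$ \emph{balanced} if, for every $k\ge zN/(10n)$, it contains between $0.499k$ and $0.501k$ of the best $k$ candidates. By Hoeffding's inequality and a union bound, this has probability $1-o(1)$. We always have $v(x)\le v_0(x/2)$, so $\E[\OPT\mid H_1]\le(2+o(1))\E[\OPT]$. It is therefore enough to prove both ratios for a fixed balanced $H_1$. By Lemma~\ref{lem:down}, we may compute in the Poisson model.

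For balanced $H_1$, the candidates better than $u$ are those with quantile at most some $q\in[0.45,0.55]$. Also, $v(2x)\le\hat v(x)\le v(x/2)$ on $[z/2,1]$. It follows that
\begin{equation}\label{eq:balanced}
u\lesssim\opt(v),\qquad U\le4\,\opt(v),\qquad \opt(v)\le\int_0^zv+2U+u .
\end{equation}

Suppose that $U\ge400u$. Then $\int_0^qv\ge\opt(v)-u\ge0.99\,\opt(v)$. In random order, $X$ has density $(1-e^{-q})/q\ge0.76$ on $[0,q]$, and $0.76\cdot0.99>\kappa$. In any order, a point that is alone in $[0,q]$ is accepted. This gives profit at least $e^{-q}\int_0^qv\gtrsim\opt(v)$. From now on assume $U<400u$.

\emph{Random order.} By Lemma~\ref{lem:K}, $K(z,z)$ has ratio at least $\kappa-Cz^3$, and $K(g,z)$ has ratio at least $\kappa-Cz^2$. Let $b\ge q$ be the quantile beyond which $v<zu$. The veto is used when $K(g,z)$ has $b<X<\infty$, and it forfeits at most $Czue^{-b}$ in expectation. After a veto at time $\tau$, a candidate better than $u$ arrives with probability $1-e^{-q(1-\tau)}\gtrsim1-\tau$. If $e^{-b}\ge z$, Lemma~\ref{lem:K} bounds the net loss by
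\[
u\,\big(Cze^{-b}-ce^{-2b}\big)\lesssim uz^2 .
\]
If $e^{-b}<z$, the forfeited amount itself is $\lesssim uz^2$. So the branch with the veto has ratio at least $\kappa-Cz^2$. It is used with probability $z$, and the overall ratio is at least $\kappa-Cz^3$.

\emph{Adversarial order.} By~\eqref{eq:sparse}, the branch $K(z,z)$ gives profit at least $(1-z)z\int_0^zv$.

For a second bound, suppose that there is exactly one point $x$ in $[0,1]$, and that $x\le g$. This has probability $g/e$, and then $x$ is better than $u$. Fix any order. Before $x$ arrives, $K(z,z)$ and $K(g,z)$ make the same decisions, because they agree on quantiles above $1$. There are three possibilities.
\begin{itemize}
\item They accept nothing before $x$. Then the branch with the veto accepts $x$.
\item They accept a value below $zu$ before $x$. Then that branch vetoes it and goes on to accept a value of at least $u$.
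\item They accept a value of at least $zu$ before $x$. Then both branches get this value.
\end{itemize}
In each case the expected profit is at least $zu$. So the overall profit is $\gtrsim gzu$. (To transfer this bound, apply Lemma~\ref{lem:down} to the values truncated at $u$.) By~\eqref{eq:balanced}, $\opt(v)\lesssim\int_0^zv+u$. Hence the larger of our two bounds is $\gtrsim gz\,\opt(v)=z^{5/3}\opt(v)$.
\end{proof}

\subsection{A Matching Upper Bound}
\begin{theorem}\label{thm:val-ub}
For every small $z$, all large enough $n$ and all $h$, any algorithm that is $(\kappa-z^3)$-competitive for the $h$-RO-SP is at most $Cz^{5/3}$-competitive for the $h$-AO-SP.
\end{theorem}

The player now keeps the value of the bait, so the bait of Section~\ref{sec:cmp} is too generous. We use a bait worth about $z$, and we offer it only with probability about $z^{2/3}$.

Let $g=z^{2/3}$, $L=\ln(1/z)$ and $M=3L$. Note that
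\[
z^3/g^2=gz=g^{5/2}=z^{5/3}.
\]
The \emph{bait} is $b=\max(S\cap(1,L])$. If there is no such point, we put $b=1$ and say that there is no bait. Let $D=L-b$. Then $\Pr[D\ge d]=e^{-d}$ for $0\le d\le L-1$, so
\begin{equation}\label{eq:D}
w(b)\lesssim ze^D,\qquad \E[e^{3D/4}]\le4,\qquad \E[e^D]=L .
\end{equation}

The attack first draws an \emph{early timing}, in which each $x\in S$ gets an independent uniform time $t_x\in[0,\varphi(x)]$. Let $x^*$ be the first arrival in this timing. Define the events
\[
B_1=\big\{x^*<ge^{-D/4}\big\},\qquad B_2=\big\{\bar x\,\Phi(S)<g^2\text{ for some }x\in S\setminus\{x^*\}\big\},\qquad B=B_1\cup B_2 .
\]
If $B$ does not occur, the attack uses the early timing. If $B$ occurs, it uses the following \emph{late timing}, drawn with fresh randomness.
\begin{enumerate}
\item The bait gets a uniform time in $[T(L+1),1]$.
\item Every other $x\in S_1$ draws a uniform time in $[0,1]$, and \emph{keeps} it if it is at most $\varphi(x)$.
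\item All remaining points, including those of $S_0$, get uniform times after the bait.
\end{enumerate}
If there is no bait, the late timing is arbitrary. We fix the rule that Lemma~\ref{lem:up} gives for this attack and $\delta=z$. As before, $\E[\rho]\lesssim z^3$ refers to uniform times.

\begin{lemma}\label{lem:earlypart}
Under the attack, $\E[w(X)\one\{\neg B\}]\lesssim z^3/g^2$.
\end{lemma}
\begin{proof}
Suppose that $B$ does not occur and that the rule accepts a point $x\ne x^*$. By~\eqref{eq:early} and the definition of $B_2$, we have $w(x)\lesssim\rho/\bar x\le\rho\,\Phi(S)/g^2$. The early timing has density at most $1/\Phi(S)$ with respect to uniform times. So these runs contribute $\lesssim\E[\rho]/g^2$.

It remains to bound the profit from $x^*$. Let $\pi(x,t)$ be the probability that the rule accepts $(x,t)$ when this is the first point. By~\eqref{eq:early},
\begin{equation}\label{eq:first}
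\E[\rho]\gtrsim\int_0^M\!\!\int_0^{\varphi(x)}e^{-Mt}\,\pi(x,t)\,\bar x\,w(x)\,dt\,dx .
\end{equation}
The early timing is a Poisson process with intensity $1/\varphi(x)$ on the region $t\le\varphi(x)$. Since $\varphi\le1$, it has no point before time $t$ with probability at most $e^{-Mt}$. The profit from $x^*$ is therefore at most
\[
\int_0^M\!\!\int_0^{\varphi(x)}e^{-Mt}\,\pi(x,t)\,\frac{p(x,t)}{\varphi(x)}\,w(x)\,dt\,dx,
\]
where $p(x,t)$ is the probability of $\neg B_1$ given that the first point is $(x,t)$. By~\eqref{eq:first}, it suffices to show that $p(x,t)\le(\bar x/g)^2$.

This is trivial for $x\ge g$. For $x<g$ we have $t\le\varphi(g)\le\varphi(1)/2$. Given the first point, $S_1$ is then a Poisson process with intensity $1-t/\varphi(y)\ge1/2$. The event $\neg B_1$ says that $D\ge4\ln(g/x)$, so it has probability at most $(x/g)^2$.
\end{proof}

Call $S_1$ \emph{typical} if $Y=(1+|S_1|)^2/\Phi(S_1)$ is at most $g^{-1/10}$.

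\begin{lemma}\label{lem:rare}
$S_1$ is typical except with probability $\lesssim g^{5/2}$. For typical $S_1$,
\[
\Pr[B\mid S_1]\lesssim g\big(e^{-D/4}+g^{1/10}\big).
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and~\eqref{eq:moments}, $\E[Y^{40}]\lesssim M^{80}$. So $S_1$ is atypical with probability $\lesssim M^{80}g^4\lesssim g^{5/2}$.

The event $B_1$ requires a point of $S_0$ below $ge^{-D/4}$, so $\Pr[B_1\mid S_1]\le ge^{-D/4}$. For $B_2$, note that distinct $x,y\in S$ satisfy
\[
\Pr[t_y<t_x\mid S]\le\min\{1,\varphi(x)/\varphi(y)\}\le(\varphi(x)/\varphi(y))^{3/10}.
\]
Every point other than $x^*$ is preceded by some point. Therefore
\[
\Pr[B_2\mid S]\le\sum_{x\ne y}\Big(\frac{g^2}{\bar x\,\Phi(S)}\Big)^{3/5}\Big(\frac{\varphi(x)}{\varphi(y)}\Big)^{3/10}\lesssim g^{6/5}\,|S|^2\,\Phi(S)^{-9/10},
\]
where we used $\bar x\asymp\varphi(x)$ and $\varphi(x)\varphi(y)\ge\Phi(S)$. Now $|S|^2\le4^{|S_0|}(1+|S_1|)^2$. Averaging over $S_0$ with~\eqref{eq:moments} gives $\Pr[B_2\mid S_1]\lesssim g^{6/5}Y\le g^{11/10}$.
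\end{proof}

\begin{lemma}\label{lem:latepart}
Under the attack, $\E[w(X)\one\{B\}]\lesssim gz$.
\end{lemma}
\begin{proof}
Draw the late timing whether or not $B$ occurs. If there is a bait, let $\omega$ consist of the bait and the points that kept their times, and let $\rho'$ be the cost of the run on $\omega$ alone. If there is no bait, let $\rho'=0$. We claim that under the late timing
\begin{equation}\label{eq:baitprofit}
w(X)\lesssim w(b)+\rho'/z .
\end{equation}
Without a bait this holds because $w(0)\lesssim w(1)$. With a bait, the actual run agrees with the run on $\omega$ up to and including the bait. If the rule accepts the bait, it gets $w(b)$. If it accepts an earlier point, that point is early and has quantile above $1$, so $w(X)\lesssim\rho'$ by~\eqref{eq:early}. If it rejects the bait, then $\rho'\gtrsim z$ by~\eqref{eq:late}, while $w(X)\le w(0)$. This proves~\eqref{eq:baitprofit}.

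Next we bound $\E[\rho']$. The bait has density $e^{-(L-b)}$ on $(1,L]$, and it is determined by $\omega$. Given $b$, the other points of $\omega$ form a Poisson process of intensity one on $\{(x,t):x\in I,\ t\le\varphi(x)\}$, where $I=(1,b)\cup(L,M]$. So the density of $\omega$ with respect to the uniformly timed process is at most
\[
\frac{\exp\big(M-(L-b)-\int_I\varphi\big)}{1-T(L+1)}=\frac{\exp\big(1+\int_I(1-\varphi)\big)}{1-T(L+1)}\lesssim\frac1z .
\]
Hence $\E[\rho']\lesssim\E[\rho]/z\lesssim z^2$.

Given $S_1$, the event $B$ is independent of $\omega$ and of the coins. By Lemma~\ref{lem:rare}, \eqref{eq:baitprofit} and~\eqref{eq:D},
\[
\E[w(X)\one\{B\}]\lesssim g^{5/2}+gz\,\E\big[e^{3D/4}+g^{1/10}e^D\big]+\frac gz\,\E[\rho']\lesssim gz. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val-ub}]
By Lemmas~\ref{lem:earlypart} and~\ref{lem:latepart}, $\E[w(X)]\lesssim z^{5/3}$ under the attack. Apply Lemma~\ref{lem:up}(ii).
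\end{proof}

\begin{corollary}\label{cor:main}
For $a\in[0,1/2]$, we have $\kappa-R(a)\asymp a^{9/5}$ and $\kappa-\Rc(a)\asymp a^{3/2}$.
\end{corollary}
\begin{proof}
We have $R(a)\le\kappa$ by~\cite[Corollary 3.10]{KNR}. By Theorem~\ref{thm:val-ub}, $a\le Cz^{5/3}$ for every small $z$ with $z^3>\kappa-R(a)$. Hence $\kappa-R(a)\gtrsim a^{9/5}$. Theorem~\ref{thm:val-alg} gives the reverse inequality for small $a$. For other $a$ it holds because $(1/2,1/2)$ is attainable with comparisons~\cite[Theorem 2.4]{KNR}. The proof for $\Rc$ is the same, using Theorems~\ref{thm:cmp-ub} and~\ref{thm:cmp-alg}.
\end{proof}

\section{Along the Line}\label{sec:line}
Kaplan, Naori and Raz~\cite[Section 4]{KNR} proved that $R(a)\le1-a$ and asked for which $a$ equality holds. Mixing their two algorithms gives equality on $[1/e,1/2]$. We show that the range extends below $1/e$.

\begin{theorem}\label{thm:line}
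Let $a_0=2.225\,e^{-1.85}<0.35$. As $n$ and $h/n$ tend to infinity, there is a comparison-based algorithm that is $(a_0-o(1))$-competitive for the $h$-AO-SP and $(1-a_0-o(1))$-competitive for the $h$-RO-SP.
\end{theorem}
\begin{proof}
Let $p=0.625$ and $m=1.85$. The rule accepts the first point in $[0,p]$ or the second point in $(p,m]$, whichever comes sooner. Whether it accepts anything does not depend on the order. It fails to do so with probability $(1+m-p)e^{-m}=a_0=0.3498\ldots$

In random order, the density of $X$ is $\int_0^1(1+(m-p)t)e^{-mt}dt>0.653$ on $[0,p]$, and $\int_0^1(m-p)te^{-mt}dt>0.197$ on $(p,m]$. The inequality $\Pr[X\le s]\ge(1-a_0)(1-e^{-s})$ is then clear for $s\le p$ and for $s\ge m$. For $p<s<m$, the tangent to $1-e^{-s}$ at $s=1$ gives
\[
(1-a_0)(1-e^{-s})\le0.18+0.24s\le0.28+0.19s\le\Pr[X\le s].
\]

Now let $X$ be the quantile accepted in the worst order. This is also a simple selection. For $s\le p$, we have $X\le s$ whenever there is a point in $[0,s]$, none in $(s,p]$, and at most one in $(p,m]$. This has probability $(e^s-1)a_0\ge(1-e^{-s})a_0$. For $p<s<m$, we use the bound at $p$ together with $e^p-1>0.86>1-e^{-m}$. For $s\ge m$, we have $\Pr[X\le s]=1-a_0>a_0$. The theorem follows from~\eqref{eq:levels} and Lemma~\ref{lem:down}.
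\end{proof}

The set of attainable pairs is closed. Extra history can be discarded, so any algorithm can be mixed with the one that attains $(1/2,1/2)$. Hence $R(a)=1-a$ holds exactly on an interval $[a^*,1/2]$. Corollary~\ref{cor:main} and Theorem~\ref{thm:line} give $1-\kappa<a^*<0.35$.

\section{Discussion}
With a large sample, a small guarantee against adversarial order has a positive cost in random order, and this cost is of lower order than the cost of mixing two algorithms. Its exponent depends on whether the player can read the values.

We have determined $\kappa-R$ and $\kappa-\Rc$ only up to constant factors. Their exact values below $a=0.35$, and the point $a^*$, remain open. Our upper bounds hold for every sample size, but they measure the loss from $\kappa$. For a fixed ratio $h/n$ it would be natural to measure the loss from the best random-order ratio for that sample size, and the exponents may then be different.

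\appendix
\section{Omitted Proofs}\label{apx}
\subsection{Proof of Lemma~\ref{lem:down}}\label{apx:down}
Let $s=kn/N$. The set $O$ misses the best $k$ candidates with probability between $(\max\{0,1-k/h\})^n$ and $(1-k/N)^n\le e^{-s}$. So it contains one of them with probability between $1-e^{-s}$ and $(1+o(1))(1-e^{-s})$, uniformly in $k$. Summing over the level sets of $v$ proves the first claim.

Let $f(x)$ be the probability that the selection picks a point of quantile $x$ that is added to the Poisson process at a uniform time. By the Mecke formula, $\E[v(X)]=\int_0^Mvf$. On the finite instance the expected value is $\sum_i\alpha_i(n/N)f_i$, where $f_i$ is the probability of picking $\alpha_i$ given $\alpha_i\in O$.

Fix $x\le M$, let $i=\lceil xN/n\rceil$, and condition on $\alpha_i\in O$. The number of other online candidates with quantile at most $M+1$ is hypergeometric, and it converges to a Poisson variable with mean $M+1$. Given this number, their ranks and rounds are uniform without replacement. We can therefore couple these candidates and $\alpha_i$ with the Poisson process on $[0,M+1]\times[0,1]$ and the added point. With probability $1-o(1)$, corresponding coordinates differ by $o(1)$.

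If a candidate has quantile $y$ and $j$ online candidates are better, its estimated quantile differs from $y$ by at most $(y+j+1)n/h$. So with probability $1-o(1)$, all the coupled candidates have estimates accurate to $o(1)$, and all other online candidates have estimates above $M$.

The selection then makes the same choice in both models, unless a point is within $o(1)$ of a boundary or two points are within $o(1)$ in a coordinate. This has probability $o(1)$, provided that $x$ itself is not within $o(1)$ of $M$ or of a vertical boundary. Thus $f_i\ge f(x)-o(1)$ outside a set of $x$ of length $o(1)$. That set is bounded away from $0$, so $v=O(\opt(v))$ on it. Since $\int_0^Mv\le e^M\opt(v)$, the total error is $o(1)\opt(v)$. \qed

\subsection{Proof of Lemma~\ref{lem:up}}\label{apx:up}
Let $r=\kappa-\delta^3$. Here $o(1)$ refers to $n\to\infty$ and depends only on $\delta$ and the attack. A random \emph{label} is uniform in $[0,M]$ with probability $1-e^{-M/n}$. Otherwise it is uniform in $(M,M+1]$, and we call it a \emph{filler}. A candidate with label $x$ has value $w(x)$. Fillers are worth at most $w(M)\lesssim\delta^3$.

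The rule draws $h$ independent labels and gives them to the algorithm as its history. It divides $[0,1]$ into $n$ equal slots. When the first point of a slot arrives, the rule passes its quantile to the algorithm as the next label. It rejects any further points in that slot. At the end of an empty slot, it passes a fresh filler. The rule accepts when the algorithm accepts a point, and quits when the algorithm accepts a filler.

\emph{Part (i).} With uniform times, the $N$ labels are i.i.d. Given the set of labels, the history and the order are uniformly random, so the random-order guarantee applies. The expected online maximum is at least $\opt(w)-C\delta^3-o(1)$. Hence
\[
\E[w(X)]\ge r\,\opt(w)-C\delta^3-o(1).
\]
Let $p_\ell$ be the probability that the algorithm reaches round $\ell$. Keep $n$ and $h$ fixed, and replace each candidate, independently with probability $\eta$, by one of value $\eta^{-2}$. The values are still i.i.d. As $\eta\to0$, we have $\eta\,\E[\OPT]\to n$ and $\eta\,\E[\ALG]\to\sum_\ell p_\ell$. So $\sum_\ell p_\ell\ge rn$, which gives $\E[\tau]\ge r-1/n$. Lemma~\ref{lem:regret} now yields $\E[\rho]\lesssim\delta^3$ for large $n$.

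\emph{Part (ii).} Draw an instance with i.i.d.\ labels, and consider the following adversary. It applies the attack to the online labels in $[0,M]$, and puts each of them in the round whose slot contains its time. It puts the fillers in the other rounds in random order. If two times share a slot, it uses any order.

The number of online labels in $[0,M]$ converges in total variation to a Poisson variable with mean $M$. The times of the fixed attack are distinct, so two of them share a slot with probability $o(1)$. The input that this adversary produces is therefore within total variation distance $o(1)$ of the input that the rule passes on under the attack. Values are bounded, so
\[
a\big(\opt(w)-C\delta^3-o(1)\big)\le\E[w(X)]+C\delta^3+o(1).
\]

\emph{Part (iii).} Give label $x$ the value $\one\{x\le1\}+\eta w(x)$. The candidates are in the same order as before, so a comparison-based algorithm induces the same rule. Repeating the argument of part (ii) and letting $\eta\to0$ gives $a(1-1/e-o(1))\le\Pr[X\le1]+o(1)$. \qed

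\end{document}
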